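\documentclass[12pt,oneside]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\Large\sc A short proof of the corrected limit of a test for variance breaks with smooth changes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\em Abstract:} The CUSUM of squares statistic with polynomial
correction of Ben Hajria, Khardani and Ra\"{i}ssi (2017) is reconsidered.
Their main result, a Brownian bridge limit under the null hypothesis, is shown
to be false for every polynomial order $p\geq1$. The true limit is the supremum
of the modulus of MacNeill's generalized Brownian bridge. It is derived by a
short argument from summation by parts, Donsker's theorem and the law of large
numbers. Four moments suffice, and the range of subsample lengths is optimal.
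The behavior under a variance break is also obtained.

\vspace*{.7cm}
\noindent{\em Keywords:} Variance breaks; CUSUM test; Polynomial regression;
Generalized Brownian bridge.

\section{Introduction}

Cumulative sums of squares are a standard tool for detecting a jump in the
variance of a time series (see Incl\'an and Tiao (1994) or Sans\'o \textit{et
al.} (2004)). Since they also react to gradual changes, Ben Hajria, Khardani and
Ra\"{i}ssi (2017), hereafter BKR, first divide the squared residuals by a
polynomial estimate of the variance. Their main result (Proposition 4) asserts
that the resulting statistic has the usual Brownian bridge limit.

That assertion is false, so no proof of it as printed can be given. The purpose
of this note is to prove the correct limit, for the same statistic and the same
model, by a simpler argument. The idea is that division by the fitted variance
is asymptotically the same as subtraction of it, in a norm which controls the
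numerator and the denominator of the statistic at once. The regression
coefficients are never studied, and no earlier limit theorem for CUSUM tests is
invoked.

The limit process is due to MacNeill (1978a), who obtained it for partial sums
of polynomial regression residuals (see MacNeill (1978b) and Bischoff (1998) for
general regressions). Part (ii) of Lemma \ref{lem} below is a form of his result.
It is reproved here by the continuous mapping argument usual in that literature.
What is added is the reduction of the statistic of BKR to this case. I know of
no other treatment of their proposition.

Section \ref{S2} sets out the model and explains why the printed limit fails.
Section \ref{S3} states the corrected results, and Section \ref{S4} shows that
two of their restrictions cannot be removed. All proofs are given at the end.

Throughout, $\Rightarrow$ and $\overset{p}{\to}$ stand for convergence in
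distribution and in probability, $[\cdot]$ for the integer part and a prime for
transposition. The letter $K$ denotes a constant, independent of $n$, which may
change between occurrences.

\section{Failure of the Brownian bridge approximation}\label{S2}

The observations follow the autoregression
$$
x_t=\theta_0'X_t+u_t,\qquad u_t=g(t/n)\epsilon_t,\qquad t=1,\dots,n,
$$
where $X_t=(x_{t-1},\dots,x_{t-m})'$ and $g$ is deterministic. Given an estimator
$\hat\theta$, the residuals are $\hat u_t=x_t-\hat\theta'X_t$. The following
conditions are always in force.

\medskip
\noindent{\bf Assumption A0: The model.}
\begin{description}
\item[(i)] The $\epsilon_t$ are i.i.d.\ with mean $0$ and variance $1$, and
$0<\sigma^2:=\mathrm{Var}(\epsilon_t^2)<\infty$.
\item[(ii)] $0<\inf g\leq\sup g<\infty$.
\item[(iii)] $\sqrt n(\hat\theta-\theta_0)=O_p(1)$ and $\sup_{n,t}E(x_t^4)<\infty$.
\end{description}
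{\bf Assumption A1: No break.} The function $g$ is Lipschitz on $(0,1]$.

\medskip
\noindent{\bf Assumption A1': One break.} The function $g$ jumps at a point
$r^0\in(0,1)$ and is Lipschitz on each of two intervals that partition $(0,1]$.

\medskip
These are the conditions of BKR, with $4\delta$ moments ($\delta>1$) relaxed to
four and with two tacit conditions written out. The first is $\sigma>0$, without
which the statistic can be $0/0$. The second is the bound on $E(x_t^4)$, which
justifies their replacement of residuals by errors. By Minkowski's inequality it
holds for any stable autoregression whose initial values have bounded fourth
moments.

Fix $\gamma\in(0,1)$ and an integer $p\geq0$, and let $q=[n^\gamma]$. The
subsample consists of the dates $t_i=[\dot r_nn]+i$, $1\leq i\leq q$. It is
centered at a fixed $r^0\in(0,1)$, which is the break point under {\bf A1'};
that is, $[\dot r_nn]+q/2=nr^0+O(1)$. Let $\hat g^2$ be the polynomial in $t/n$
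of degree at most $p$ fitted by least squares to the $\hat u_t^2$ of the
subsample. (BKR write this regression with $u_t^2$; the proofs cover both
versions.) With $w_i=\hat u_{t_i}^2/\hat g^2(t_i/n)$ and
$\bar w=q^{-1}\sum_iw_i$, their statistic (3.2) is
\begin{equation}\label{stat}
\bar S=\frac{\max_{k\leq q}\left|\sum_{i\leq k}(w_i-\bar w)\right|}
{\left(\sum_{i\leq q}(w_i-\bar w)^2\right)^{1/2}},
\end{equation}
taken to be $0$ if a denominator vanishes. Under {\bf A1} they also suppose that
$p\geq1$ and
\begin{equation}\label{taylor}
g^2(r)=\sum_{j=0}^p\alpha_j(r-r^0)^j+o(|r-r^0|^p)\qquad\mbox{as }r\to r^0.
\end{equation}

Let $B$ be a standard Brownian motion and $W(s)=B(s)-sB(1)$, $s\in[0,1]$.
Proposition 4 of BKR states that $\bar S\Rightarrow\sup|W|$, and its proof is
written for $\gamma<2/3$. That proof relies on their Lemma 5.1, where
$(D'D/q)^{-1}$ is taken to be bounded for the design matrix
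$D=((t_i/n-r^0)^j)$. In fact $D'D/q\to\mathrm{diag}(1,0,\dots,0)$. The proof
then bounds $\hat g^2-g^2$ by a term of smaller order than $q^{-1/2}$. But for
$g\equiv1$ and observed errors, the subsample mean of $\hat g^2-g^2$ is
$q^{-1}\sum_i(\epsilon_{t_i}^2-1)$, which has exact order $q^{-1/2}$.

The estimation error therefore has to be kept. Let
$\phi=(\phi_0,\dots,\phi_p)'$ be the orthonormal Legendre polynomials on
$[0,1]$, and define MacNeill's generalized bridge by
$$
W_p(s)=B(s)-\sum_{j=0}^p\Phi_j(s)Z_j,\qquad
\Phi_j(s)=\int_0^s\phi_j,\qquad Z_j=\int_0^1\phi_j\,dB.
$$
Thus $W_0=W$ and $W_1(s)=W(s)-6s(1-s)\int_0^1W$. The next section identifies
$\sup|W_p|$ as the limit of $\bar S$. The following proposition shows that its
law is not the printed one.

\begin{prop}\label{differ}
For every $p\geq1$, $E\sup|W_p|<E\sup|W|$.
\end{prop}

\section{Asymptotic behavior of the statistic with polynomial correction}\label{S3}

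The main result is the corrected form of Proposition 4 of BKR.

\begin{prop}\label{null}
Assume {\bf A1} and one of the following conditions:
\begin{description}
\item[(a)] $\gamma<2/3$;
\item[(b)] the expansion (\ref{taylor}) holds and $\gamma\leq2p/(2p+1)$.
\end{description}
Then, as $n\to\infty$,
$$
\bar S\Rightarrow\sup_{s\in[0,1]}|W_p(s)|.
$$
\end{prop}

Case (a) is the whole range treated in the proof of BKR, and it does not require
(\ref{taylor}). Case (b) allows longer subsamples. By Propositions \ref{differ}
and \ref{null}, the printed limit fails for every $p\geq1$, even with i.i.d.\
Gaussian data. The correct limit is still free of nuisance parameters, but the
critical values depend on $p$. The order is fixed here, as in the statement of
BKR; the selection by AIC used in their simulations is not covered.

For the alternative, let $f$ equal $g^2(r^0-)$ on $[0,\frac12]$ and $g^2(r^0+)$
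on $(\frac12,1]$. Let $\Pi$ be the orthogonal projection of $L^2[0,1]$ onto the
polynomials of degree at most $p$, and put $\psi=\Pi f$.

\begin{prop}\label{alt}
Assume {\bf A1'} and $\psi>0$ on $[0,1]$, and let $\rho=f/\psi$. Then, for every
$\gamma\in(0,1)$,
$$
n^{-\gamma/2}\bar S\overset{p}{\to}
M:=\frac{\sup_s\left|\int_0^s\rho-s\int_0^1\rho\right|}
{\left(E(\epsilon_1^4)\int_0^1\rho^2-(\int_0^1\rho)^2\right)^{1/2}}>0.
$$
If moreover $E(\epsilon_1^8)<\infty$ and $\gamma\leq2/3$, then
$\bar S=Mn^{\gamma/2}+O_p(1)$.
\end{prop}

Proposition 5 of BKR states the last expansion, without proof, under {\bf A1'}
alone. It is obtained here only under the additional conditions above. Example 2
shows that without a condition on $\psi$ even the rate $n^{\gamma/2}$ can fail.

\section{Two illustrative examples}\label{S4}

\noindent{\bf Example 1: Long subsamples.} Let $p\geq1$ and $\gamma>2p/(2p+1)$.
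Choose $\beta$ with $p<\beta<\gamma/(2-2\gamma)$ and take
$g^2(r)=1+(r-r^0)_+^\beta$. Then {\bf A1} holds, and (\ref{taylor}) holds at
every point, but $\bar S\overset{p}{\to}\infty$. Hence the range of $\gamma$ in
(b) cannot be enlarged.

\medskip
\noindent{\bf Example 2: A large break.} Let $p=1$, let the errors be observed,
and let $\epsilon_t^2$ be uniform on $[\frac12,\frac32]$. Take $g^2=1$ on
$(0,r^0]$ and $g^2=9$ on $(r^0,1]$. Then {\bf A1'} holds, but $\psi(s)=12s-1$
changes sign and $\bar S=O_p(\log n)$.

\section*{Proofs}
\setcounter{section}{5}\setcounter{equation}{0}

\noindent{\bf Proof of Proposition \ref{differ}.}\quad Write $W=W_p+R$ with
$R=\sum_{j=1}^p\Phi_jZ_j$. Since $\mathrm{Cov}(W_p(s),Z_j)=0$ for $j\leq p$, the
jointly Gaussian processes $W_p$ and $R$ are independent. So $W_p-R$ also has
the law of $W$, and the triangle inequality gives
$$
E\sup|W|=\tfrac12E\big(\sup|W_p+R|+\sup|W_p-R|\big)
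\geq E\max\big(\sup|W_p|,\sup|R|\big).
$$
The variable $\sup|R|$ is unbounded and independent of $W_p$, so it exceeds
$\sup|W_p|$ with positive probability. The right-hand side, which is finite, is
therefore larger than $E\sup|W_p|$.$\quad\square$

\bigskip
In what follows, vectors of $\mathbb R^q$ are multiplied and divided
coordinatewise, scalars stand for constant vectors, and $\bar a$ is the mean of
the coordinates of $a$. Put
$$
\|a\|_S=\max_{k\leq q}\frac1{\sqrt q}\Big|\sum_{i\leq k}a_i\Big|,\qquad
\|a\|_2^2=\frac1q\sum_ia_i^2,\qquad
\|a\|_V=|a_q|+\sum_{i<q}|a_{i+1}-a_i|.
$$
Then $\bar S=\|w-\bar w\|_S/\|w-\bar w\|_2$, so it is enough to approximate
$w-\bar w$ in the norm $N(a)=\|a\|_S+\|a\|_2$. We have
\begin{gather}
|\bar a|\leq q^{-1/2}\|a\|_S\leq\|a\|_2\leq\|a\|_\infty\leq\|a\|_V,\label{chain}\\
N(a)\leq2\sqrt q\,\|a\|_2,\qquad N(a-\bar a)\leq2N(a),\qquad
N(ba)\leq\|b\|_V\,N(a).\label{rules}
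\end{gather}
The first two bounds in (\ref{rules}) follow from (\ref{chain}). The third
follows from $\|b\|_\infty\leq\|b\|_V$ and summation by parts:
$$
\sum_{i\leq k}b_ia_i=b_k\sum_{j\leq k}a_j-\sum_{i<k}(b_{i+1}-b_i)\sum_{j\leq i}a_j,
\qquad |b_k|\leq|b_q|+\sum_{k\leq i<q}|b_{i+1}-b_i|.
$$

Set $y_i=\hat u_{t_i}^2$, $v_i=g^2(t_i/n)$ and $e_i=\epsilon_{t_i}^2-1$, so that
$v(1+e)$ is the vector of squared errors. We have
$$
|\hat u_t^2-u_t^2|\leq2|\hat\theta-\theta_0|\,|u_t|\,|X_t|+|\hat\theta-\theta_0|^2|X_t|^2,
$$
where $|u_t|\,|X_t|$ and $|X_t|^2$ have bounded second moments. By Markov's
inequality,
\begin{equation}\label{resid}
\|y-v(1+e)\|_2=O_p(n^{-1/2}).
\end{equation}
Let $P$ be the orthogonal projection of $\mathbb R^q$ onto the polynomials in
$i$ of degree at most $p$. The vector of fitted variances is $\hat v=Py^*$, where
$y^*$ is $y$ or $v(1+e)$ according to the version of the fit, and $w=y/\hat v$.
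The following lemma collects what is needed about $P$ and $e$.

\begin{lem}\label{lem}
{\rm(i)} For large $q$ and all $a\in\mathbb R^q$,
$\|Pa\|_V\leq Kq^{-1/2}\|a\|_S$. Consequently $N(Pa)\leq KN(a)$.

\noindent{\rm(ii)} $N(e)=O_p(1)$, $\|e-Pe\|_2\overset{p}{\to}\sigma$ and
$\|e-Pe\|_S\Rightarrow\sigma\sup|W_p|$.
\end{lem}

\noindent{\bf Proof of Lemma \ref{lem}.}\quad Call
$A(s)=q^{-1/2}\sum_{i\leq qs}a_i$ the path of $a$, so that $\sup|A|=\|a\|_S$. Put
$L(A)=\phi(1)A(1)-\int_0^1A\,d\phi$. Then $|L(A)|\leq K\sup|A|$, and integration
by parts gives $L(A)=q^{-1/2}\sum_i\phi(i/q)a_i$ and $L(B)=(Z_0,\dots,Z_p)'$. In
the basis $\phi$, the least squares formula reads
\begin{equation}\label{proj}
(Pa)_i=q^{-1/2}\phi(i/q)'G^{-1}L(A),\qquad
G=\frac1q\sum_i\phi(i/q)\phi(i/q)'=I+O(1/q).
\end{equation}
Since $\phi$ has bounded variation, (i) follows.

Now take $a=e$, whose coordinates are i.i.d.\ with mean $0$ and variance
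$\sigma^2$. Donsker's theorem gives $A\Rightarrow\sigma B$, and the law of large
numbers gives $\|e\|_2\overset{p}{\to}\sigma$. Hence $N(e)=O_p(1)$, and
$\|Pe\|_2=O_p(q^{-1/2})$ by (i). This proves the first two claims. By
(\ref{proj}), the path of $e-Pe$ is
$$
A(s)-\Big(\frac1q\sum_{i\leq qs}\phi(i/q)\Big)'G^{-1}L(A)=A(s)-\Phi(s)'L(A)+o_p(1),
$$
uniformly in $s$, where $\Phi=(\Phi_0,\dots,\Phi_p)'$. The map
$A\mapsto A-\Phi'L(A)$ is continuous for the uniform norm and sends the
continuous process $\sigma B$ to $\sigma W_p$. The continuous mapping theorem
gives the last claim.$\quad\square$

\bigskip
\noindent{\bf Proof of Proposition \ref{null}.}\quad Write $a\approx b$ when
$N(a-b)=o_p(1)$. By Lemma \ref{lem}(i), $P$ preserves this relation. Dividing
$y$ and $v$ by $v_1$ affects neither $w$ nor (\ref{resid}), so we may assume
$v_1=1$. Then $\|v-1\|_V=O(q/n)$ by {\bf A1}, and (\ref{rules}) and
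(\ref{resid}) give
$$
y\approx y^*\approx v(1+e)=v+e+(v-1)e\approx v+e.
$$
It follows that $y-\hat v\approx d:=(I-P)(v+e)$. Since $P1=1$, it also follows
that
$$
\|\hat v-1\|_V\leq Kq^{-1/2}\|y^*-1\|_S
\leq K\|v-1\|_V+Kq^{-1/2}\|y^*-v\|_S=o_p(1).
$$
In particular $\hat v>0$ with probability tending to one. On that event
$\hat vw=y$, which can be written as
$$
w-1=(y-\hat v)+(1-\hat v)(w-1).
$$
By the last bound in (\ref{rules}), the vector $z=w-1-d$ therefore satisfies
$$
N(z)\leq o_p(1)+o_p(1)\big(N(d)+N(z)\big).
$$
Move the term in $N(z)$ to the left. As $\bar d=0$, we have
$w-\bar w-d=z-\bar z$, and so, for every $\gamma\in(0,1)$,
\begin{equation}\label{key}
N(w-\bar w-d)\leq2N(z)\leq o_p(1)\big(1+N(d)\big).
\end{equation}

Finally, there is a polynomial vector $\pi=P\pi$ with
$\|v-\pi\|_\infty=o(q^{-1/2})$. In case (a) take $\pi=1$, with error $O(q/n)$.
In case (b) take the polynomial of (\ref{taylor}), rescaled like $v$, with error
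$o((q/n)^p)$. Thus $v\approx\pi$ and $d\approx e-Pe$. In particular
$N(d)=O_p(1)$, and (\ref{key}) gives $w-\bar w\approx e-Pe$. By Lemma
\ref{lem}(ii),
$$
\bar S=\frac{\|e-Pe\|_S+o_p(1)}{\|e-Pe\|_2+o_p(1)}\Rightarrow\sup|W_p|.\quad\square
$$

\bigskip
\noindent{\bf Proof of Proposition \ref{alt}.}\quad Let $f_i$ be $g^2(r^0-)$ or
$g^2(r^0+)$ according to the interval of {\bf A1'} that contains $t_i/n$. Then
$f_i=f(i/q)$ for all but $O(1)$ indices, and $\|v-f\|_\infty=O(q/n)$. Put
$\psi_i=\psi(i/q)$ and $\Delta=q^{-1/2}+q/n$. By (\ref{resid}), $y$ and $y^*$ lie
within $O_p(\Delta)$ of $f(1+e)$ in the norm $\|\cdot\|_2$. Also
$\|fe\|_S=O_p(1)$ by (\ref{rules}), and Riemann sums in (\ref{proj}) give
$\|Pf-\psi\|_\infty=O(1/q)$. Hence
\begin{equation}\label{fit}
\|\hat v-\psi\|_\infty\leq Kq^{-1/2}\|y^*-f\|_S+O(1/q)=O_p(\Delta).
\end{equation}
Since $\min\psi>0$, this yields $\|w-\rho(1+e)\|_2=O_p(\Delta)$, where
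$\rho_i=f_i/\psi_i$. The norms $\|\rho\|_V$ and $\|\rho^2\|_V$ are bounded. So
summation by parts and Riemann sums give, uniformly in $s$,
$$
\frac1q\sum_{i\leq qs}w_i=\int_0^s\rho+O_p(\Delta),\qquad
\|w\|_2^2=E(\epsilon_1^4)\int_0^1\rho^2+O_p(\Delta+\omega),
$$
where $\omega=q^{-1}\max_k|\sum_{i\leq k}(\epsilon_{t_i}^4-E(\epsilon_1^4))|$.
The law of $\omega$ does not depend on the position of the subsample, so
$\omega=o_p(1)$ by the strong law of large numbers. The denominator of $M$ is
positive because $E(\epsilon_1^4)>1$, and the numerator is positive because
$\rho$ jumps at $\frac12$. Therefore
$$
q^{-1/2}\bar S=M+O_p(\Delta+\omega),\qquad M>0.
$$
If $\gamma\leq2/3$, then $\Delta=O(q^{-1/2})$. If $E(\epsilon_1^8)<\infty$, then
$\omega=O_p(q^{-1/2})$ by Donsker's theorem. Both assertions
follow.$\quad\square$

\bigskip
\noindent{\bf Proof for Example 1.}\quad Let $h(s)=(s-\frac12)_+^\beta$. For
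large $n$ we have $v_1=1$ and $v_i=1+(q/n)^\beta(h(i/q)+O(1/q))$. Riemann sums in
(\ref{proj}) give
$$
\|v-Pv\|_S=\sqrt q\,(q/n)^\beta\Big(\sup_s\Big|\int_0^s(h-\Pi h)\Big|+o(1)\Big).
$$
This tends to infinity by the choice of $\beta$, since $h$ is not a polynomial.
Hence $\|d\|_S\overset{p}{\to}\infty$, while $\|d\|_2\leq\|v+e\|_2=O_p(1)$. By
(\ref{key}), $\|w-\bar w\|_S/\|d\|_S\overset{p}{\to}1$ and
$\|w-\bar w\|_2/\|d\|_S\overset{p}{\to}0$, so that
$\bar S\overset{p}{\to}\infty$.$\quad\square$

\bigskip
\noindent{\bf Proof for Example 2.}\quad The estimate (\ref{fit}) does not use
the sign of $\psi$. So, with probability tending to one, $\hat v_i=c(i-i_0)$ for
some random $c>0$ and $i_0\in(1,q)$. Each $\hat v_i$ has a density, so $i_0$ is
almost surely not an integer. Let $\mu=\|w\|_\infty$. Since
$\frac12\leq y_i\leq\frac{27}2$, the index nearest to $i_0$ gives $\mu\geq1/c$.
Bounding the terms at the two neighbors of $i_0$ by $\mu$, we get
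$$
\sum_i|w_i|\leq2\mu+\frac{27}c\sum_{j\leq q}\frac1j\leq K\mu\log q.
$$
The numerator of (\ref{stat}) is at most $2\sum_i|w_i|$. For large $q$ the
denominator is at least $\mu-|\bar w|\geq\mu/2$. Hence
$\bar S=O_p(\log n)$.$\quad\square$

\section*{References}
\begin{description}
\item[]{\sc Ben Hajria, R., Khardani, S. and Ra\"{i}ssi, H.} (2017). Testing for
breaks in variance structures with smooth changes. arXiv:1707.06904.
\item[]{\sc Bischoff, W.} (1998). A functional central limit theorem for
regression models. \textit{Annals of Statistics} 26, 1398--1410.
\item[]{\sc Incl\'an, C. and Tiao, G. C.} (1994). Use of cumulative sums of
squares for retrospective detection of changes of variance. \textit{Journal of
the American Statistical Association} 89, 913--923.
\item[]{\sc MacNeill, I. B.} (1978a). Properties of sequences of partial sums of
polynomial regression residuals with applications to tests for change of
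regression at unknown times. \textit{Annals of Statistics} 6, 422--433.
\item[]{\sc MacNeill, I. B.} (1978b). Limit processes for sequences of partial
sums of regression residuals. \textit{Annals of Probability} 6, 695--698.
\item[]{\sc Sans\'o, A., Arag\'o, V. and Carrion, J. L.} (2004). Testing for
changes in the unconditional variance of financial time series.
\textit{Revista de Econom\'{\i}a Financiera} 4, 32--53.
\end{description}

\end{document}
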